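# Two Moments Suffice: Sharp Bounds on Compressive Linear Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabán bounded the expected bias of least squares regression on $k$ random projections by a multiple of $\mathrm{Tr}(\Sigma)\|w\|^2/k$ that grows with the kurtosis of the projection entries. We replace this term by the optimal value of the noiseless ridge problem with $(1-o(1))k$ degrees of freedom, with leading constant one. Our bound is explicit, holds for every design, and fails only with exponentially small probability. It requires i.i.d. entries with zero mean and finite variance, and needs neither symmetry nor a fourth moment. For the excess risk, this answers Kabán's question of whether high probability bounds require subgaussian entries. A lower bound matches ours on every regression problem up to $o(k)$ degrees of freedom, or $O(\sqrt k)$ under four moments. Finite variance is necessary: without it, no number of projections improves on the zero predictor in the worst case.

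## 1 Introduction

A cheap way to fit a linear model with many features is to draw $k$ random linear combinations of the features and run ordinary least squares (OLS) on those. The variance of the estimator then scales with $k$, at the cost of a bias. To use this method well, one needs to know how large the bias is on a given problem, and which random matrices can safely be used.

Kabán [12] showed that the matrix need not preserve the geometry of the data. Four moments of a symmetric distribution are enough to bound the bias in expectation. That bound always decays as $1/k$, however quickly the spectrum of the design decays, and it deteriorates with the kurtosis. Its counterpart with exponential confidence assumes subgaussian entries. Later work gave sharper descriptions of the bias, but returned to light-tailed projections to do so.

Must one choose between a sharp bound and weak assumptions? We show that both are possible at once. Our proof follows a single quantity, the number of ridge degrees of freedom still needed to reach a target bias. Each new row of the projection matrix lowers this quantity by about one on average. No row can raise it, which is why heavy tails do not spoil the confidence.

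### 1.1 Preliminaries

We use the fixed design setting of [12]. The inputs are the columns of a deterministic $d\times N$ matrix $X$. The targets are $Y=X^Tw+\xi$, where $\xi$ has i.i.d. entries with mean zero and variance $\gamma$. Let $\Sigma=XX^T/N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $L(v)=\frac1N\mathrm E\|Y-X^Tv\|^2$. We write $\|x\|_A^2=x^TAx$ and $x_+=\max(x,0)$. For a matrix, $\|A\|$ is the spectral norm.

Given a $k\times d$ matrix $R$, let $\hat w_R$ minimise $\|Y-X^TR^Tv\|^2$ over $v\in\mathbb R^k$, and put $L_R(v)=L(R^Tv)$. The following decomposition is standard; see [18, eq. (3)].

**Lemma 1** *For every $R$,*

$$\mathrm E_{Y|R}[L_R(\hat w_R)]-L(w)=\gamma\frac{\mathrm{rank}(RX)}N+B_k,\qquad B_k:=\min_{v\in\mathbb R^k}\|w-R^Tv\|_\Sigma^2. \tag{1}$$

Indeed, if $\Pi$ projects onto the range of $X^TR^T$, the excess loss is $\frac1N\|\Pi\xi\|^2+\frac1N\|(I-\Pi)X^Tw\|^2$. The bias $B_k$ is at most $\|w\|_\Sigma^2$. It does not change when $R$ is rescaled, so we normalise the entries to variance 1.

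Our benchmark comes from ridge regression. For $A\succeq0$ and $\theta\ge0$, define

$$G_\theta(A)=A(I+\theta A)^{-1},\qquad \mathrm{df}_A(\theta)=\theta\,\mathrm{Tr}\,G_\theta(A).$$

The function $\mathrm{df}_A$ counts the degrees of freedom of ridge regression with penalty $1/\theta$. It increases continuously from $0$ towards $\mathrm{rank}(A)$. For $\theta>0$,

$$x^TG_\theta(A)x=\min_v\left\{\|x-v\|_A^2+\|v\|^2/\theta\right\}. \tag{2}$$

For real $0<m<\mathrm{rank}(\Sigma)$, let $\theta_m$ solve $\mathrm{df}_\Sigma(\theta_m)=m$, and set

$$\mathcal B(m)=w^T\Sigma(I+\theta_m\Sigma)^{-1}w .$$

For $m\ge\mathrm{rank}(\Sigma)$, set $\mathcal B(m)=0$. Since $\mathcal B(m)\le\|w\|^2/\theta_m$ and $m\le j+\theta_m\sum_{i>j}\lambda_i$, we have

$$\mathcal B(m)\le\|w\|^2\min_{0\le j<m}\frac{\sum_{i>j}\lambda_i}{m-j}\le\frac{\mathrm{Tr}(\Sigma)\|w\|^2}m. \tag{3}$$

### 1.2 Prior work and motivation

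Maillard and Munos [15] analysed compressive OLS through the Johnson-Lindenstrauss lemma. Kabán [12, Theorem 1] removed a factor $\log N$ from their bound. For i.i.d. symmetric entries with excess kurtosis $\kappa$, her result reads

$$\mathrm E_{R,Y}[L_R(\hat w_R)]-L(w)\le\gamma\frac kN+\frac1k\|w\|^2_{\Sigma+(1+\kappa_+)\mathrm{Tr}(\Sigma)I}. \tag{4}$$

It is printed with $\kappa$ in place of $\kappa_+$; Section 4.1 shows that the positive part is needed. Thanei, Heinze and Meinshausen [21] refined (4) for Gaussian $R$, still with a bias of order $1/k$. Slawski [18] bounded the bias by a constant times $\|w\|^2\sum_{i>j}\lambda_i$, using order $j\log N$ subgaussian projections or order $j$ Gaussian ones.

The ridge expression $\mathcal B$ is known from random matrix theory. The closest result is that of Dereziński, Liang, Liao and Mahoney [8]; see also [9]. It gives $\mathrm EB_k=(1+O(\varrho^{-1/2}))\mathcal B(k)$ for subgaussian entries, where $\varrho=\mathrm{Tr}(\Sigma)/\lambda_1$ and $\varrho/k$ is a fixed constant larger than one. In that regime $\mathcal B(k)\ge(1-k/\varrho)\|w\|_\Sigma^2$, so the bias is a constant fraction of the signal. Related formulas hold in proportional asymptotics [2, 14]. Cheng and Montanari [7] give dimension-free resolvent approximations under subgaussian-type concentration, with errors that depend on the spectrum.

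The event $B_k>b$ can also be read as saying that $\ker R$ meets a certain convex cone. For Gaussian $R$, sharp thresholds for such events follow from [11, 1], and we claim no novelty for that case. Oymak and Tropp [17] extended these thresholds to entries with more than four moments, with errors measured against the ambient dimension. Here we allow $d$ to be arbitrarily larger than $k$.

Finally, lower bounds on random matrices are known to tolerate heavy tails [19, 13, 16, 22, 5]. Such bounds give sketching guarantees up to constant factors [4]. Our aim is to identify the bias itself, for every $\Sigma$ and $w$, under the weakest possible moment condition.

## 2 Main Result

Let the entries of $R$ be i.i.d. copies of a random variable $z$ with $\mathrm Ez=0$ and $\mathrm Ez^2=1$. The distribution enters our bound through two numbers. Choose any function $\psi$ with $\mathrm E\psi(z)=0$ and $\mathrm E[z\psi(z)]=1$ for which

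$$\sigma^2=\mathrm E[\psi(z)^2]\qquad\text{and}\qquad h=\max\left\{\sigma^2+2,\ \mathrm E[z^2\psi(z)^2]\right\} \tag{5}$$

are finite. With four moments one can take $\psi(z)=z$. In general a clipped version of $z$ works. The function $\psi$ is used only in the analysis, and $R$ is not modified.

**Theorem 1 (Excess risk of compressive OLS)** *Fix any $X$ and $w$. For $m>0$, put*

$$m^*=\sigma^2m+2h\log(1+9m).$$

*For every $k\ge m^*$,*

$$\Pr\{B_k>\mathcal B(m)\}\le\delta:=\exp\left(-\frac{(\sqrt k-\sqrt{m^*})^2}h\right). \tag{6}$$

*Consequently, $\mathrm E_{Y|R}[L_R(\hat w_R)]-L(w)\le\gamma k/N+\mathcal B(m)$ with probability at least $1-\delta$, and*

$$\mathrm E_{R,Y}[L_R(\hat w_R)]-L(w)\le\gamma\frac kN+\mathcal B(m)+\delta\|w\|_\Sigma^2. \tag{7}$$

**Corollary 1** *In the following statements no constant depends on $d$, $N$, $X$ or $w$.*

*(a) For every $\epsilon\in(0,1)$ there are $c>0$ and $k_0$, depending on $\epsilon$ and the law of $z$, such that for $k\ge k_0$,*

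$$\Pr\{B_k>\mathcal B((1-\epsilon)k)\}\le e^{-ck}.$$

*(b) If $\mathrm E|z|^p<\infty$ for some $2<p<4$, then $k=m+O(m^{2/p})$ projections give $B_k\le\mathcal B(m)$ at any fixed confidence, as $m\to\infty$.*

*(c) If $z$ has finite excess kurtosis $\kappa$, then Theorem 1 holds with $\sigma=1$ and $h=3+\kappa_+$. Thus $B_k\le\mathcal B(m)$ with probability at least $1-\delta$ whenever*

$$\sqrt k\ge\sqrt{m+2h\log(1+9m)}+\sqrt{h\log(1/\delta)}.$$

Each random projection is therefore worth one ridge degree of freedom, up to a lower order overhead. Compared with (4), the bias now adapts to the whole spectrum and to the direction of $w$. The kurtosis affects only the overhead, and it may be infinite.

For example, suppose $\lambda_i=O(i^{-s})$ with $s>1$, and $\|w\|$ and $\gamma$ are bounded. By (3) the bias is $O(k^{-s})$. The best $k$ gives excess risk $O(N^{-s/(s+1)})$, where (4) gives $O(N^{-1/2})$. With exponentially decaying eigenvalues we obtain $O(\log N/N)$. These rates hold for every zero-mean entry distribution with unit variance.

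In Section 4 we prove that finite variance cannot be dropped (Theorem 2), and that $\mathcal B$ is the correct benchmark on every problem (Theorem 3).

## 3 Proof of Theorem 1

We reveal the rows $r_1,\dots,r_k$ of $R$ one at a time and move a resolvent parameter after each. This idea comes from the barrier method of Batson, Spielman and Srivastava [3] and its random versions [19, 5]. It is also related to the martingale interpolation in [7], and to the analysis of successive Schur complements in [6]. The new ingredients are the potential $D$ defined below and its one-step estimate.

For $A\succeq0$ and $r\in\mathbb R^d$, let

$$A^r=A-\frac{Arr^TA}{r^TAr},$$

with $A^r=A$ if $Ar=0$. Then $x^TA^rx=\min_{c\in\mathbb R}\|x-cr\|_A^2$, so $0\preceq A^r\preceq A$. Setting $\Sigma_0=\Sigma$ and $\Sigma_t=(\Sigma_{t-1})^{r_t}$ gives $B_k=w^T\Sigma_kw$. Exchanging the minimum over $c$ with the minimum in (2) also gives

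$$G_\theta(A^r)=G_\theta(A)^r. \tag{8}$$

Fix a target $b>0$ and define

$$\theta(A)=\min\{\theta\ge0:\ w^TG_\theta(A)w\le b\},\qquad D(A)=\mathrm{df}_A(\theta(A)).$$

The minimum exists because $w^TG_\theta(A)w$ decreases continuously to zero. We have $D(A)=0$ exactly when $w^TAw\le b$. Writing $D_t=D(\Sigma_t)$, it follows that

$$B_k>b\iff D_k>0,$$

and that $D_t$ stays at zero once it gets there.

We need two lemmas, proved in Subsections 3.1 and 3.2. The first is deterministic. Throughout, $0/0=0$.

**Lemma 2** *Let $A\succeq0$ have $D=D(A)>0$, and put $\nu=\min\{1,3D\}$. There are matrices $P,Q\succeq0$ with $\ker Q\subseteq\ker P$ and*

$$\mathrm{Tr}\,P=D,\qquad\mathrm{Tr}\,Q\le D+2\nu,\qquad\|Q\|\le2\nu,$$

*such that for every $r\in\mathbb R^d$,*

$$D(A^r)\le\left(D-\frac{r^TPr}{r^TQr}\right)_+.$$

**Lemma 3** *Let $r$ have i.i.d. entries distributed as $z$. If $P,S\succeq0$, $P\ne0$ and $\ker S\subseteq\ker P$, then*

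$$\mathrm E\,\frac{r^TPr}{r^TSr}\ge\frac{\mathrm{Tr}\,P}{\sigma^2\,\mathrm{Tr}\,S+(h-\sigma^2)\|S\|}.$$

To combine them, let $a\ge0$ and define, for $x\ge0$,

$$\varphi(x)=\int_0^x\left(\sigma^2+2h\min\{3,1/y\}\right)dy,\qquad F(x)=e^{a\varphi(x)}\mathbf 1\{x>0\}.$$

The function $\varphi$ is increasing and concave. Moreover, $\varphi(m)\le m^*$. To see this, note that $\int_0^m\min\{3,1/y\}dy$ equals $3m$ for $m\le1/3$ and $\log(3em)$ otherwise. In each range this is at most $\log(1+9m)$.

Take $A$ as in Lemma 2. Put $\beta=a\varphi'(D)$ and $S=Q+\beta P$. By Lemma 2, concavity, and $e^{-x}\le1/(1+x)$,

$$\frac{F(D(A^r))}{F(D)}\le\exp\left(-\beta\frac{r^TPr}{r^TQr}\right)\le1-\beta\frac{r^TPr}{r^TSr}.$$

The first inequality also holds when $D(A^r)=0$, since then its left side vanishes.

We have $\mathrm{Tr}\,S\le D+2\nu+\beta D$ and $\|S\|\le2\nu+\beta D$. Since $\varphi'(D)=\sigma^2+2h\nu/D$, the denominator in Lemma 3 is at most

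$$\sigma^2D+2h\nu+h\beta D=D\varphi'(D)(1+ah).$$

Therefore

$$\mathrm E\,F(D(A^r))\le\left(1-\frac a{1+ah}\right)F(D(A)). \tag{9}$$

This is trivially true when $D(A)=0$ as well.

Now take any $b>\mathcal B(m)$, so that $D_0\le m$. Apply (9) conditionally to each of the $k$ rows. Since $F\ge1$ on $(0,\infty)$,

$$\Pr\{B_k>b\}\le\mathrm EF(D_k)\le\exp\left(am^*-\frac{ka}{1+ah}\right).$$

The choice $1+ah=\sqrt{k/m^*}$ makes the exponent $-(\sqrt k-\sqrt{m^*})^2/h$. Letting $b\downarrow\mathcal B(m)$ proves (6). The remaining claims follow from Lemma 1 and $B_k\le\|w\|_\Sigma^2$. ■

### 3.1 Proof of Lemma 2

Since $D>0$, we have $\theta:=\theta(A)>0$. Put $M=\theta G_\theta(A)$. Then $0\preceq M\prec I$, $\mathrm{Tr}\,M=D$, and $w^TMw=\theta b>0$. Define

$$u=\frac{Mw}{\|Mw\|},\qquad V=\mathrm{Tr}(M-M^2),$$

and, for a given $r$,

$$q=r^TMr,\qquad g=u^Tr,\qquad f=u^TMr.$$

Assume $q>0$ until the end of the proof. Let $M'=M^r$ and $\rho=\|Mr\|^2/q\le\|M\|$. Then $\mathrm{Tr}\,M'=D-\rho$. Also, $\mathrm{Tr}(M^2)-\mathrm{Tr}(M'^2)=\mathrm{Tr}[(M-M')(M+M')]$ lies in $[0,2\rho]$. Hence

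$$V-\rho\le\mathrm{Tr}(M'-M'^2)\le V+\rho. \tag{10}$$

**Step 1: The effect of lowering $\theta$.** By (8), $M'=\theta G_\theta(A^r)$. Checking on each eigenvalue, for $s\in[0,1]$ we get

$$\theta\,G_{(1-s)\theta}(A^r)=M'(I-sM')^{-1}=M'+sM'^2(I-sM')^{-1}, \tag{11}$$

$$D-\mathrm{df}_{A^r}((1-s)\theta)=\rho+s\,\mathrm{Tr}\left[(M'-M'^2)(I-sM')^{-1}\right]. \tag{12}$$

Call $s$ *feasible* if $w^TG_{(1-s)\theta}(A^r)w\le b$. For feasible $s$ we have $\theta(A^r)\le(1-s)\theta$. Then (10) and (12) give

$$D-D(A^r)\ge(1-s)\rho+sV. \tag{13}$$

**Step 2: A feasible step.** From the definition of $M'$,

$$w^TM'w=\theta b-\|Mw\|^2\frac{g^2}q,\qquad M'w=\|Mw\|\left(u-\frac gqMr\right).$$

The second identity gives

$$\|M'w\|^2=\|Mw\|^2\frac Hq,\qquad H:=q-2gf+\rho g^2\ge0.$$

By (11), $s$ is feasible if and only if $s\,w^TM'^2(I-sM')^{-1}w\le\|Mw\|^2g^2/q$. Let $\mu\ge\|M\|$. We have $(I-sM')^{-1}\succeq I$, and $(I-sM')^{-1}\preceq(1-s\mu)^{-1}I$ when $s\mu<1$. Thus

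$$s\text{ feasible}\ \Longrightarrow\ sH\le g^2, \tag{14}$$

$$s\mu<1\ \text{ and }\ s(H+\mu g^2)\le g^2\ \Longrightarrow\ s\text{ feasible}. \tag{15}$$

Define

$$Q_\mu=M+\mu uu^T+\mu^{-1}(\mu I-M)uu^T(\mu I-M).$$

Since $0\preceq\mu I-M\preceq\mu I$ and $uu^T\preceq I$,

$$\mathrm{Tr}\,Q_\mu\le D+2\mu,\qquad Q_\mu\preceq M+\mu I+(\mu I-M)=2\mu I. \tag{16}$$

Moreover,

$$r^TQ_\mu r=q+\mu g^2+(\mu g-f)^2/\mu .$$

This exceeds $\mu g^2$, and it is at least $H+\mu g^2$ because $\rho\le\mu$. By (15), the step

$$s=\min\left\{1,\ g^2/r^TQ_\mu r\right\}$$

is feasible.

**Step 3: The choice of $P$ and $Q$.**

*Case $D\ge1/3$.* Take $\mu=1$, $Q=Q_1$ and $P=M^2+Vuu^T$. Then $\mathrm{Tr}\,P=D$, and (16) gives the bounds on $Q$. Since $r^TQr\ge q+g^2$, we have $s=g^2/r^TQr$ and $1-s\ge q/r^TQr$. By (13),

$$D-D(A^r)\ge\frac{\|Mr\|^2+Vg^2}{r^TQr}=\frac{r^TPr}{r^TQr}.$$

*Case $D<1/3$.* Take $\mu=D$, $Q=\frac32Q_D$ and $P=Duu^T$. By (16), $\mathrm{Tr}\,Q\le\frac92D$ and $\|Q\|\le3D$, which suffices since $\nu=3D$. If $s=1$, then $D(A^r)=0$. Otherwise, (13) and $V\ge(1-D)D\ge\frac23D$ give

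$$D-D(A^r)\ge\frac23D\,\frac{g^2}{r^TQ_Dr}=\frac{r^TPr}{r^TQr}.$$

Finally, suppose $q=0$. Then $Mr=Ar=0$ and $g=0$. So $A^r=A$ and $Pr=0$ in both cases, and the claimed inequality holds. As $Q\succeq M$, this also shows $\ker Q\subseteq\ker P$. ■

### 3.2 Proofs of Lemma 3 and Corollary 1

*Proof of Lemma 3.* Write $r=(z_1,\dots,z_d)^T$ and $\tilde r=(\psi(z_1),\dots,\psi(z_d))^T$. Expand $(r^TSr)(\tilde r^TP\tilde r)$ as a sum over four indices. Every term is integrable, by (5) and Cauchy-Schwarz. A term in which some index appears exactly once has mean zero. The other terms give

$$\mathrm E[(r^TSr)(\tilde r^TP\tilde r)]=\sigma^2\,\mathrm{Tr}\,S\,\mathrm{Tr}\,P+2\,\mathrm{Tr}(SP)+\left(\mathrm E[z^2\psi(z)^2]-\sigma^2-2\right)\sum_iS_{ii}P_{ii}.$$

Both $\mathrm{Tr}(SP)$ and $\sum_iS_{ii}P_{ii}$ lie in $[0,\|S\|\,\mathrm{Tr}\,P]$. The last coefficient is at most $h-\sigma^2-2$, which is nonnegative. Hence

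$$\mathrm E[(r^TSr)(\tilde r^TP\tilde r)]\le\mathrm{Tr}\,P\,\left(\sigma^2\,\mathrm{Tr}\,S+(h-\sigma^2)\|S\|\right). \tag{17}$$

Since $\mathrm E[\tilde rr^T]=I$, two applications of Cauchy-Schwarz yield

$$(\mathrm{Tr}\,P)^2=(\mathrm E\,r^TP\tilde r)^2\le\left(\mathrm E\sqrt{(r^TPr)(\tilde r^TP\tilde r)}\right)^2\le\mathrm E\left[\frac{r^TPr}{r^TSr}\right]\mathrm E[(r^TSr)(\tilde r^TP\tilde r)].$$

Together with (17), this proves the lemma. ■

*Proof of Corollary 1.* For (c), take $\psi(z)=z$. For the other parts, let $\chi$ be $z$ clipped to $[-K,K]$, and put

$$\ell(K)=\mathrm E[z^2\mathbf 1\{|z|>K\}],\qquad c_K=\mathrm E[z\chi]\ge1-\ell(K).$$

Take $\psi=(\chi-\mathrm E\chi)/c_K$. Because $\chi^2\le z\chi$ and $|\mathrm E\chi|\le1$,

$$\sigma^2\le1/c_K,\qquad\mathrm E[z^2\psi^2]\le2\left(\mathrm E[z^2\chi^2]+1\right)/c_K^2<\infty.$$

For (a), fix $K$ so large that $\sigma^2\le1+\epsilon$. With $m=(1-\epsilon)k$ we have $m^*\le(1-\epsilon^2)k+O(\log k)$, and (6) applies.

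For (b), we have $\sigma^2=1+O(K^{2-p})$ and $h=O(K^{4-p})$. With $K=m^{1/p}$ and $\delta$ fixed, this gives $(\sqrt{m^*}+\sqrt{h\log(1/\delta)})^2=m+O(m^{2/p})$. ■

## 4 Discussion

### 4.1 Which distributions can be used for the entries of R

For a given law of $z$, the best constant in a trace bound such as (4) is

$$\Gamma_k=\sup_{d,\ \Sigma\ne0,\ w\ne0}\ \frac{\mathrm EB_k}{\mathrm{Tr}(\Sigma)\|w\|^2}.$$

The zero predictor shows that $\Gamma_k\le1$, and (4) gives $\Gamma_k\le(2+\kappa_+)/k$. In fact only two behaviours occur for centred, nondegenerate entries.

**Theorem 2** *Let $R$ have i.i.d. entries distributed as $z$.*

*(a) If $\mathrm Ez=0$ and $0<\mathrm Ez^2<\infty$, then $k\Gamma_k\to1$ as $k\to\infty$.*

*(b) If $\mathrm Ez^2=\infty$, then $\Gamma_k=1$ for every $k$.*

*Proof.* For $\tau>0$, consider

$$d=N=n+1,\qquad\Sigma=\mathrm{diag}(1,\tau/n,\dots,\tau/n),\qquad w=(1,0,\dots,0)^T. \tag{18}$$

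Let $c_0,\dots,c_n\in\mathbb R^k$ be the columns of $R$, and let $S_n=\frac1n\sum_{j=1}^nc_jc_j^T$. When $S_n$ is invertible,

$$B_k=\min_v\left\{(1-c_0^Tv)^2+\tau v^TS_nv\right\}=\frac\tau{\tau+c_0^TS_n^{-1}c_0}.$$

We let $n\to\infty$ with $k$ fixed.

(a) Normalise so that $\mathrm Ez^2=1$. Almost surely $S_n\to I$, and so $B_k\to\tau/(\tau+\|c_0\|^2)$. Bounded convergence and Jensen's inequality give $\lim_n\mathrm EB_k\ge\tau/(\tau+k)$. Dividing by $\mathrm{Tr}(\Sigma)=1+\tau$ and taking $\tau=\sqrt k$ gives $\Gamma_k\ge(1+\sqrt k)^{-2}$. Conversely, Corollary 1(a) and (3) give $\Gamma_k\le1/((1-\epsilon)k)+e^{-ck}$ for large $k$, and $\epsilon$ is arbitrary.

(b) For every unit vector $x$ we have $\mathrm E(x^Tc_1)^2=\infty$. This follows by conditioning on all coordinates of $c_1$ except one with $x_i\ne0$. Put $C_K=\mathrm E[c_1c_1^T\mathbf 1\{\|c_1\|\le K\}]$. For any $T$, the open sets $\{x:x^TC_Kx>T\}$ increase with $K$ and cover the unit sphere. By compactness, $\lambda_{\min}(C_K)\to\infty$.

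The strong law gives $\liminf_n\lambda_{\min}(S_n)\ge\lambda_{\min}(C_K)$ almost surely, for each integer $K$. Hence $B_k\to1$ almost surely, and $\Gamma_k\ge1/(1+\tau)$. Let $\tau\downarrow0$. ■

So the kurtosis factor in (4) can be removed for large $k$. A negative kurtosis brings no gain either. In the example in (a), the expected bias is at least $(1-o(1))/\sqrt k$, whereas the bias term of (4) with $\kappa$ in place of $\kappa_+$ would be $(1+\kappa+o(1))/\sqrt k$.

The kurtosis does affect the overhead in Corollary 1(c), and each of its appearances there is needed.

* In (18), as $n\to\infty$, $\theta_m$ tends to the solution of $\theta/(1+\theta)+\tau\theta=m$. This solution satisfies $\tau\theta>m-1$. Since $\mathcal B(m)=1/(1+\theta_m)$, Fatou's lemma gives
$$\liminf_n\Pr\{B_k>\mathcal B(m)\}\ge\Pr\{\|c_0\|^2\le m-1\}. \tag{19}$$
By the central limit theorem, an overhead of order $\sqrt{(\kappa+2)m}$ is necessary for any fixed confidence above $1/2$.
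* Let $h\ge3$, and let $z=\pm\sqrt h$ with probability $1/(2h)$ each and $z=0$ otherwise. Then $h=3+\kappa$. For $m\ge1$ the right side of (19) is at least $(1-1/h)^k$. Taking $h$ large and $k\to\infty$ shows that the exponent in (6) cannot be multiplied by any absolute constant greater than one.
* With the same law, take $\Sigma=I_m$ and $w=(1,\dots,1)^T$, so that $\mathcal B(m)=0$. If $k\le(h-1)\log m$, each column of $R$ vanishes with probability at least $1/m$. Then $B_k>0$ with probability at least $1-1/e$. So a term of order $h\log m$ is necessary in general.

### 4.2 Comparison with previous bounds, and a matching lower bound

Taking $m=2j$ in (3) bounds the bias by $\frac1j\|w\|^2\sum_{i>j}\lambda_i$, using $(2+o(1))j$ projections. This is smaller by a factor of order $j$ than the bound of [18]. Compared with [8], we drop both subgaussianity and the condition $k<\mathrm{Tr}(\Sigma)/\lambda_1$. For small $k$ the overhead in Theorem 1 matters, and (4) can be numerically smaller than (7).

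The high probability bounds of [12] concern the surrogate $\|w-\frac1kR^TRw\|_\Sigma^2$, which dominates $B_k$. That paper closes by asking whether subgaussianity can be relaxed. A single large entry of $R$ can make the surrogate arbitrarily large, whereas adding a row never increases $B_k$. For the excess risk itself, Corollary 1(a) and Theorem 2(b) show that finite variance is the exact requirement.

Our proof also covers several responses. Let $w$ be a matrix, read $w^TAw$ as $\mathrm{Tr}(w^TAw)$, and use the Frobenius norm for $Mw$ and $M'w$. Then $g$ and $f$ are vectors, and their products are inner products. We still have $\mathrm{Tr}(uu^T)=1$ and $uu^T\preceq I$, so nothing else changes. With $w=I$, Theorem 1 bounds the error of the randomised SVD: with probability at least $1-\delta$,

$$\frac1N\|(I-\Pi)X^T\|_F^2\le\min_{0\le j<m}\frac m{m-j}\sum_{i>j}\lambda_i .$$

Gaussian-like accuracy of other sketches in this problem was observed experimentally in [10], and proved in [23] for inputs with random singular vectors at fixed $k$. The bound above holds for every input.

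We now show that the benchmark $\mathcal B$ cannot be improved on any individual problem, beyond a lower order change in its argument.

**Theorem 3** *Let $\mathrm Ez=0$ and $\mathrm Ez^2=1$. There is a sequence $e_k=o(k)$, depending only on the law of $z$, such that for all $X$, $w$, $k$ and $\Delta>0$,*

$$\Pr\{B_k<\mathcal B(k+\Delta)\}\le e_k/\Delta .$$

*If $\mathrm Ez^4<\infty$, one can take $e_k=O(\sqrt k)$.*

Together with Corollary 1(a), this gives, for each $\epsilon\in(0,1)$,

$$\inf_{d,N,X,w}\ \Pr\left\{\mathcal B((1+\epsilon)k)\le B_k\le\mathcal B((1-\epsilon)k)\right\}\longrightarrow1\qquad(k\to\infty).$$

Under four moments, $\epsilon k$ can be replaced by $O(\sqrt k)$ at any fixed confidence.

*Proof of Theorem 3.* We show that $D_t$ is unlikely to fall much faster than one unit per row. All constants depend only on the law of $z$ and on $\epsilon$ where it appears. Under four moments, $h$ denotes $3+\kappa_+$.

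**Step 1: A reverse one-step inequality.** Use the notation of Subsection 3.1, with $D\ge1$. Put

$$\zeta=\frac{\|Mr\|^2+(V+1)g^2}{D+1},\qquad\eta=\frac{(D-q)_++2g^2+f^2}D.$$

We claim that if $\eta\le1/2$, then

$$D-D(A^r)\le\zeta+\zeta\,(1/D+4\eta). \tag{20}$$

Indeed, $q-2g^2-f^2\ge(1-\eta)D>0$, and so $H\ge q-g^2-f^2\ge g^2+(1-\eta)D$. Since $0$ is feasible, $\theta(A^r)=(1-s)\theta$ for some feasible $s\in[0,1]$. By (14), $s<1$ and $s/(1-s)\le g^2/((1-\eta)D)$. Now (10) and (12) give

$$D-D(A^r)\le\frac{\|Mr\|^2}q+\frac s{1-s}(V+1)\le\frac{(D+1)\zeta}{(1-\eta)D}.$$

This implies (20), because $1/(1-\eta)\le1+2\eta$ and $D\ge1$.

**Step 2: Two facts about quadratic forms.** Call $r^TSr$ a *unit form* if $S\succeq0$ and $\mathrm{Tr}\,S=1$. Then $\zeta$ is a unit form, and $2g^2+f^2$ is at most three times a unit form. Let $\omega(T)$ be the supremum of $\mathrm E(r^TSr-T)_+$ over all unit forms in all dimensions. The first fact is

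$$\omega(T)\to0\qquad(T\to\infty). \tag{21}$$

By convexity it suffices to consider $(x^Tr)^2$ with $\|x\|=1$. Write $r=r'+r''$, where the entries of $r'$ are the centred versions of $z_i\mathbf 1\{|z_i|\le K\}$. Then $\mathrm E(x^Tr')^4\le3+4K^2$ and $\mathrm E(x^Tr'')^2\le\ell(K)$. Also,

$$((x^Tr)^2-T)_+\le(x^Tr')^4/T+2(x^Tr'')^2.$$

So $\omega(T)\le(3+4K^2)/T+2\ell(K)$ for every $K$, which proves (21). Under four moments, (17) with $\psi(z)=z$ bounds the second moment of a unit form by $h$. In that case $\omega(T)\le h/T$.

The second fact is that for each $\epsilon\in(0,1)$ there are $C,c>0$ with

$$\Pr\{q<(1-\epsilon)D\}\le Ce^{-cD}. \tag{22}$$

We use Talagrand's inequality [20]: a convex 1-Lipschitz function of independent variables in $[-K,K]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16K^2)}$. In particular, its $L^2$ distance from its median is at most $8K$.

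Choose $K$ with $\Pr\{|z|\le K\}\ge1-\epsilon/8$ and $\mathrm{Var}(z\mid|z|\le K)\ge1-\epsilon/4$. Let $J=\{i:|z_i|\le K\}$. Since $\sum_iM_{ii}^2\le D$, Hoeffding's inequality shows that

$$\sum_{i\in J}M_{ii}\ge(1-\epsilon/4)D$$

except with probability $e^{-\epsilon^2D/32}$. Condition on such a $J$ and on the entries outside $J$. The remaining entries are independent and lie in $[-K,K]$. The conditional mean of $q$ is at least $(1-\epsilon/4)^2D\ge(1-\epsilon/2)D$. The function $\sqrt q=\|M^{1/2}r\|$ is convex and 1-Lipschitz, so its conditional median is at least $\sqrt{(1-\epsilon/2)D}-8K$. Talagrand's inequality now gives (22) for large $D$, and enlarging $C$ covers the remaining $D$.

**Step 3: The error terms are small.** For $x\ge1$, let $\alpha(x)$ be the supremum of

$$1/D+4\,\mathrm E[\zeta\min(\eta,1)]+D\Pr\{\eta>1/2\}$$

over all dimensions and all $A,w,b$ with $D\ge x$. By Step 2,

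$$D\Pr\{\eta>1/2\}\le D\Pr\{q<3D/4\}+D\Pr\{2g^2+f^2>D/4\}\le CDe^{-cD}+24\,\omega(D/24).$$

For all $T>0$ and $\epsilon\in(0,1)$, we also have

$$\mathrm E[\zeta\min(\eta,1)]\le\omega(T)+T\,\mathrm E\eta\le\omega(T)+T\left(\epsilon+Ce^{-cD}+3/D\right).$$

Letting $D\to\infty$, then $\epsilon\to0$, then $T\to\infty$, we see that $\alpha$ is finite and $\alpha(x)\to0$.

Under four moments, (17) gives $\mathrm{Var}(q)\le hD$. Hence $\mathrm E[\zeta\eta]\le\sqrt h\,(\sqrt{hD}+3\sqrt h)/D$, and $\alpha(x)=O(x^{-1/2})$.

Consequently, $\Lambda_k:=\sum_{j=1}^k\alpha(j)$ is $o(k)$ in general and $O(\sqrt k)$ under four moments.

**Step 4: Summing over the rows.** We may assume $b:=\mathcal B(k+\Delta)>0$. We may also assume $\Delta\ge2$, since we will take $e_k\ge2$. The function $\theta\mapsto w^TG_\theta(\Sigma)w$ is then strictly decreasing, so $D_0=k+\Delta$.

Let $t^*$ be the first $t\le k$ with $D_t<k-t+\Delta/2$, and let $t^*=\infty$ if there is none. If $B_k<b$, then $D_k=0$, so $t^*\le k$. Call step $t$ *active* if $1\le t\le\min(t^*,k)$. Whether step $t$ is active is determined by $r_1,\dots,r_{t-1}$, and at an active step

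$$D_{t-1}\ge k-t+1+\Delta/2.$$

Let $\zeta_t$ and $\eta_t$ be the variables of Step 1 for $A=\Sigma_{t-1}$ and $r=r_t$. The probability that some active step has $\eta_t>1/2$ is at most $2\Lambda_k/\Delta$. If this does not happen and $t^*\le k$, then (20) gives

$$\frac\Delta2<D_0-D_{t^*}-t^*\le\sum_{t\text{ active}}(\zeta_t-1)+\sum_{t\text{ active}}\zeta_t\left(\frac1{D_{t-1}}+4\min(\eta_t,1)\right).$$

The second sum is nonnegative and has mean at most $\Lambda_k$. The first is a sum of martingale differences. Split $\zeta_t$ into $\min(\zeta_t,T)$ and $(\zeta_t-T)_+$, and centre each part conditionally. This bounds the expected absolute value of the first sum by

$$\Lambda_k':=T\sqrt k+2k\,\omega(T),$$

which is $o(k)$ for $T=k^{1/4}$. Under four moments, orthogonality of the differences lets us take $\Lambda_k'=\sqrt{hk}$ instead. Markov's inequality now proves the theorem with $e_k=2+4\Lambda_k+2\Lambda_k'$. ■

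## 5 Conclusions

On every fixed design problem, the bias of compressive OLS with $k$ projections lies, with high probability, between the ridge values with $(1\pm o(1))k$ degrees of freedom. The upper bound has explicit constants and exponential confidence. It holds for all centred i.i.d. entries of finite nonzero variance, while infinite variance rules out any nontrivial worst-case trace bound. Higher moments affect only the number of extra projections required.

The proof of the upper bound uses independence within a row only in Lemma 3. It would be interesting to find versions of that lemma for structured projections, and to carry the sharp bound over to out-of-sample prediction with a random design.

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp. Living on the edge: phase transitions in convex programs with random data. Information and Inference 3, 2014.

[2] F. Bach. High-dimensional analysis of double descent for linear regression with random projections. SIAM Journal on Mathematics of Data Science 6, 2024.

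[3] J. Batson, D.A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41, 2012.

[4] C. Camaño, E.N. Epperly, R.A. Meyer, J.A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

[5] D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probability Theory and Related Fields 170, 2018.

[6] Y. Chen, E.N. Epperly, J.A. Tropp, R.J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. Communications on Pure and Applied Mathematics 78, 2025.

[7] C. Cheng, A. Montanari. Dimension free ridge regression. Annals of Statistics 52, 2024.

[8] M. Dereziński, F. Liang, Z. Liao, M.W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS 2020. Corrected version: arXiv:2006.10653.

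[9] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

[10] E.N. Epperly, R.J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[11] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, 1988.

[12] A. Kabán. New bounds on compressive linear least squares regression. AISTATS, JMLR W&CP 33, 2014.

[13] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. International Mathematics Research Notices, 2015.

[14] D. LeJeune, P. Patil, H. Javadi, R.G. Baraniuk, R.J. Tibshirani. Asymptotics of the sketched pseudoinverse. SIAM Journal on Mathematics of Data Science 6, 2024.

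[15] O. Maillard, R. Munos. Compressed least-squares regression. Advances in Neural Information Processing Systems 22, 2009.

[16] R.I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields 166, 2016.

[17] S. Oymak, J.A. Tropp. Universality laws for randomized dimension reduction, with applications. Information and Inference 7, 2018.

[18] M. Slawski. On principal components regression, random projections, and column subsampling. Electronic Journal of Statistics 12, 2018. arXiv:1709.08104.

[19] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Annals of Probability 41, 2013.

[20] M. Talagrand. A new look at independence. Annals of Probability 24, 1996.

[21] G.-A. Thanei, C. Heinze, N. Meinshausen. Random projections for large-scale regression. arXiv:1701.05325, 2017.

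[22] K. Tikhomirov. The limit of the smallest singular value of random matrices with i.i.d. entries. Advances in Mathematics 284, 2015.

[23] Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.
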